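# On the Regret of Universally Monotone Allocation in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pay-per-click auction, $k$ advertisers bid once, and a bandit algorithm then chooses which ads to show in each of $T$ rounds. Payments can make the auction truthful only if the algorithm is monotone, meaning that a higher bid never brings fewer clicks. Against adversarial clicks, regret $O(\sqrt{kT\log k})$ was recently obtained for one slot under ex-post monotonicity, which requires this property on average over the algorithm's random seed. We show that no averaging is needed. Our algorithm, Nested-FTPL, is *universally monotone*: for every seed, click sequence and round, an ad that is shown is still shown when its bid is raised. It allows an arbitrary constraint on which ads may appear together, and it does not need to know $T$. Its regret is $O(r\sqrt{kC_T\log k})$, where $r$ is the largest number of ads shown at once and $C_T\le T$ is the largest number of clicks available to one ad. For one slot, this is within $O(\sqrt{\log k})$ of the lower bound for unrestricted algorithms.

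## 1 Introduction

This paper concerns the cost of monotonicity in adversarial bandits. Each of $k$ agents has one ad and bids a value per click. An allocation rule repeatedly shows some ads, observes their clicks, and tries to maximize the total value of the clicks. The rule admits truthful payments exactly when each agent's clicks are nondecreasing in her bid [2, 14]. Slivkins [15] posed the problem of designing low-regret bandit algorithms under this constraint.

For stochastic clicks, a deterministic monotone rule has regret $O(\sqrt{kT\log T})$ [6]. Against adversarial clicks, low regret requires randomization, and monotonicity can then be demanded either on average over the random seed or for each seed. The averaged version gives no protection against an agent who learns the seed, and it is insufficient for universal truthfulness. The stronger version is easy to obtain when exploration ignores the bids, but this approach gives regret of order $T^{2/3}$ [7]. We ask *whether $\sqrt T$ regret is compatible with monotonicity for every seed*.

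A recent preprint [16] answers Slivkins's question for one slot, giving an ex-post monotone rule with regret $O(\sqrt{kT\log(2k)})$. Ex-post monotonicity is the averaged notion. We settle the stronger question, and we do so for every feasibility constraint.

The difficulty is that a low-regret rule must explore trailing ads less often. Changing one bid therefore changes the samples collected on every ad. We design an estimator on which this indirect effect is always smaller than the direct effect of the bid.

**Our contributions.**

- **Nested counters.** We introduce a click estimator that can drop its frequent samples when an ad falls behind, yet is a Lipschitz function of the ad's history of gaps (Lemma 1). This holds for all inputs, with no failure event.
- **Universal monotonicity.** Nested-FTPL is monotone for each seed and in each round, for any family of feasible sets of ads (Theorem 1).
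- **Square-root regret.** Its regret is $O(r\sqrt{kC_T\log k})$ at every horizon (Theorem 2). For one slot, this recovers the rate of [16] under the stronger requirement, and improves on it when $C_T=o(T)$. Corollary 1 gives the resulting truthful mechanisms.

## 2 Related Work

Without incentive constraints, the minimax regret for one slot is $\Theta(\sqrt{kT})$ when $T\ge k$ [3, 5]. For sets of $r$ ads with feedback on each, the worst-case rate is $\sqrt{rkT}$ [4]. Bounds that scale with the best arm's total reward, obtained by doubling, go back to [5].

**Truthful bandit mechanisms.** Babaioff, Sharma and Slivkins [7] and Devanur and Kakade [10] proved $\Omega(T^{2/3})$ lower bounds for deterministic truthful mechanisms, on welfare and revenue respectively. Babaioff, Kleinberg and Slivkins [6] showed that randomized payments can implement any monotone rule. They also traced the welfare lower bound, for stochastic clicks, to the information needed to compute payments. Gatti et al. [11] studied multiple slots with stochastic clicks.

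**Monotone allocation with adversarial clicks.** The rule of [7] separates exploration from exploitation and has regret $O((k\log k)^{1/3}T^{2/3})$. The closest work is [16], which also credits Omar (2026) with an $O(\sqrt T)$ bound for $k=2$. We compare with these two results as listed in Table 1 of [16], where both are stated for ex-post monotonicity. To our knowledge, no rule for general $k$ was known to combine $o(T^{2/3})$ adversarial regret with monotonicity for every seed.

**Techniques.** We select ads by following a perturbed leader (FTPL) [12] and analyze it through a smoothed maximum, as in [1]. Using only preassigned rounds to estimate an ad's clicks is an idea from [6]. Each level of our counter is a discrete Skorokhod reflection in a moving interval, whose Lipschitz stability is classical [8]. Constraining one estimate by a sequence of cruder ones is related to Lepski's method [13] and to sensitivity preprocessing [9].

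## 3 Preliminaries

**Notation.** Let $k\ge2$ and $[k]=\{1,\dots,k\}$. We write $e_j$ for the $j$th basis vector, $z_+=\max\{z,0\}$, and $x(S)=\sum_{j\in S}x_j$. For $u\le v$, the median $\operatorname{med}\{u,z,v\}$ is the projection of $z$ onto $[u,v]$. A median changes by at most the largest change in its arguments. All $O(\cdot)$ terms hide absolute constants.

Let $\mathcal F$ be any family of subsets of $[k]$, each of size at most $r\le k$, such that every agent belongs to some set. For one slot, $\mathcal F$ consists of the singletons. Fix an order on $\mathcal F$, and let $\operatorname{Best}(x)$ be the first set maximizing $x(S)$.

**Definition 1.** The **gap** of agent $j$ at $x\in\mathbb R^k$ is
$$\operatorname{gap}_j(x)=\max_{S\in\mathcal F}x(S)-\max_{S\in\mathcal F:\,j\in S}x(S).$$

Adding a vector $u$ changes each maximum by at most $r\|u\|_\infty$. Adding $he_i$ with $h\ge0$ raises each by an amount in $[0,h]$. Hence
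$$|\operatorname{gap}_j(x+u+he_i)-\operatorname{gap}_j(x)|\le 2r\|u\|_\infty+h.\tag{1}$$

## 4 Monotone Allocation in Adversarial Bandits

An adversary fixes a **click table** with entries $c_t(j)\in[0,1]$. The rule receives bids $b\in[0,1]^k$ and a random seed $\omega$. In round $t$ it shows a set $S_t\in\mathcal F$ and observes $c_t(j)$ only for $j\in S_t$. Define
$$R_T=\max_{S\in\mathcal F}\sum_{t\le T}\sum_{j\in S}b_jc_t(j)-\mathbb E\sum_{t\le T}\sum_{j\in S_t}b_jc_t(j),\qquad C_T=\max_j\sum_{t\le T}c_t(j).$$
Agent $i$ receives $A_i(b)=\sum_{t\le T}c_t(i)\mathbf 1\{i\in S_t\}$ clicks. The rule is **ex-post monotone** if, for every table, $\mathbb E_\omega A_i(b)$ is nondecreasing in $b_i$.

**Definition 2.** A rule is **universally monotone** if the following holds for every table, seed, round $t$ and agent $i$. If $i\in S_t$ under bids $b$, then $i\in S_t$ also after $b_i$ is increased and the other bids are kept fixed.

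This is the pointwise monotonicity of [7], imposed on each seed. It implies ex-post monotonicity at every horizon.

### 4.1 Exploration That Depends on the Bids

Suppose that a single-slot rule explores uniformly in a fraction $\gamma$ of the rounds and learns only from those rounds. Its estimates are independent of the bids, so following a perturbed leader is universally monotone. Its regret is roughly $\gamma T+\sqrt{kT/\gamma}$, which is at best of order $T^{2/3}$.

To improve on this, the exploration rate of an ad must fall as its gap grows. A higher bid by agent $i$ can then leave a rival with a noisier estimate. If the noise favors the rival and the rival later catches up, agent $i$ can lose rounds that she would otherwise have won. Concentration inequalities cannot exclude this, since Definition 2 covers every pair of seed and table.

### 4.2 Nested Counters

A **nested counter** has levels $m=0,\dots,M$, with positive widths $\varepsilon_m$ and thresholds $\theta_m$. In each round it receives inputs $y_t^0,\dots,y_t^M\ge0$ and a control value $g_t$. In our application, higher levels receive rarer samples and $g_t$ is the ad's gap.

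Let $\psi(z)=\operatorname{med}\{0,2-z,1\}$. The counter starts at $X_0^m=\sum_{l<m}\varepsilon_l$. In round $t$ it sets $X_t^M=X_{t-1}^M+y_t^M$ and then, for $m=M-1,\dots,0$,
$$X_t^m=\operatorname{med}\Big\{X_t^{m+1}-2\varepsilon_m\psi(g_t/\theta_m),\ \ X_{t-1}^m+y_t^m,\ \ X_t^{m+1}\Big\}.\tag{2}$$
Thus level $m$ adds up its inputs while staying in an interval below level $m+1$. The interval has length $2\varepsilon_m$ when $g_t\le\theta_m$, and it shrinks to a point at $g_t=2\theta_m$.

**Lemma 1 (Counter Lemma).** For all inputs and controls:

1. $X_t^m$ is nonnegative and nondecreasing in $t$, and $0\le X_t^{m+1}-X_t^m\le2\varepsilon_m$ for $m<M$.
2. If $m<M$ and $g_t\ge2\theta_m$, then $X_t^m=X_t^{m+1}$ regardless of $y_t^m$.
3. If $\tilde X$ has the same inputs and controls $\tilde g$, then for every $m$,
$$|\tilde X_t^m-X_t^m|\le\Big(\sum_{l=m}^{M-1}\frac{2\varepsilon_l}{\theta_l}\Big)\max_{s\le t}|\tilde g_s-g_s|.$$

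The proof is in Appendix A. Part 2 lets us stop collecting frequent samples of a trailing ad. Part 3 bounds the effect of that decision by a quantity that does not accumulate over time.

## 5 A Universally Monotone Rule

### 5.1 The Nested-FTPL Algorithm

Let $\Lambda=\ln(2k)$. The algorithm runs in epochs. The first has click budget $G=10^4k\Lambda$, and the budget is multiplied by four after each epoch. Within an epoch, set
$$\sigma=\sqrt{kG\Lambda},\qquad\beta=\frac\sigma\Lambda,\qquad\varepsilon_m=120\cdot4^m\sigma,\qquad\theta_m=16r\,2^m\varepsilon_m,\qquad w_m=\frac{9^{-(m+1)}}k.$$
Let $M$ be the integer with $9^M<G/\sigma\le9^{M+1}$. These choices give
$$\theta_{m+1}=8\theta_m,\qquad\sum_{l\le m}\varepsilon_l\le\frac43\varepsilon_m,\qquad\sum_{m\ge0}\frac{2\varepsilon_m}{\theta_m}=\frac1{4r}.\tag{3}$$
Since $\beta/k=G/\sigma\ge100$, we have $M\ge2$ and $1/w_m<9^{m+1-M}\beta$. Therefore
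$$1/w_m\le3^m\beta\ \ (m\le M),\qquad1/w_M\le9\beta,\qquad w_MG\ge11\Lambda.\tag{4}$$

We number rounds from the start of their epoch. For each epoch and each $t\ge1$, the seed contains the following mutually independent draws:

- a uniform agent $J_t\in[k]$;
- a level $L_t\in\{0,\dots,M+1\}$, with $\mathbb P(L_t=m)=9^{-m}$ for $m\ge1$ and the remaining mass at $0$;
- a vector $Z_t$ of $k$ independent coordinates, each with density proportional to $e^{-z/\beta}$ on $[0,\sigma]$.

> **Algorithm 1: Nested-FTPL (one epoch).**
>
> Start a new nested counter $X(j)$ for each agent $j$, and write $x_t^m=(b_jX_t^m(j))_{j\in[k]}$. For $t=1,2,\dots$:
>
> 1. Set $g_t(j)=\operatorname{gap}_j(x_{t-1}^0)$ for each $j$.
> 2. If $L_t=m\le M$, show $S_t=\operatorname{Best}\big(x_{t-1}^m+3^mZ_t+\frac{\theta_m}2e_{J_t}\big)$. If $L_t=M+1$, show the first feasible set containing $J_t$.
> 3. Update each counter with control $g_t(j)$ and inputs
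> $$y_t^m(j)=\frac{c_t(j)}{w_m}\,\mathbf 1\{J_t=j,\ L_t=m+1\}.$$
> 4. End the epoch if $\sum_{s\le t}y_s^M(j)\ge G$ for some $j$.

Each input has mean $c_t(j)$ and is defined without reference to the bids. Some inputs involve ads that were not shown, but the update never needs those inputs.

**Lemma 2.** Steps 3 and 4 can be carried out using only the observed clicks.

A round takes $O(kM)$ counter operations and $k+2$ maximum-weight computations over $\mathcal F$.

**Theorem 1.** For every family $\mathcal F$, Nested-FTPL is universally monotone.

Both statements are proved in Appendix A.

### 5.2 Proof Sketch of Theorem 1

**First step.** Raise $b_i$ by $\delta$. The two runs have the same epochs and inputs, and differ only in their controls. Let $d$ be the largest difference between their counters up to round $t$. By (1), the controls differ by at most $2rd+\delta X_t^0(i)$. By Lemma 1 and (3), $d$ is at most $1/(4r)$ times this quantity. Hence $2rd\le\delta X_t^0(i)$.

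**Second step.** Compare a set containing $i$ with one that does not. The higher bid favors the first by at least $\delta X_t^0(i)$. The changed counters favor the second by at most $2rd$. So $i$ is not displaced.

## 6 Regret Upper Bound

**Theorem 2 (Regret of Nested-FTPL).** For every family $\mathcal F$, bid vector, click table and horizon $T$,
$$R_T=O\big(r\sqrt{kC_T\log k}\big).$$

For one slot and any integer $C$ with $k\le C\le T$, every algorithm has regret $\Omega(\sqrt{kC})$ on some table with $C_T\le C$. This follows by using the construction of [5] with unit bids for $C$ rounds, followed by zeros. Theorem 2 is therefore optimal for one slot up to a factor $O(\sqrt{\log k})$. Appendix B contains the proof.

### 6.1 Proof Sketch of Theorem 2

Fix an epoch and condition on its starting round. Put $Q_t(j)=\sum_{s\le t}c_s(j)$, counting from that round. Let $n$ be the last $t$ within the overall horizon for which $\max_jQ_t(j)\le2G$. This $n$ is deterministic. If the epoch ends earlier, we continue its counters until round $n$ with control $0$, for the analysis only.

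**First step.** The lower boundary in (2) can push a counter upward and make an ad look better than it is. We record the pushes that occur while the interval has full length:
$$a_t^m(j)=\mathbf 1\{g_t(j)\le\theta_m\}\big(X_t^m(j)-X_{t-1}^m(j)-y_t^m(j)\big)_+,\qquad a_t(j)=\sum_{m\le M}a_t^m(j).$$
Note that $a_t^M(j)=0$. These pushes are small in expectation, and so is the loss caused by the upper boundaries.

**Lemma 3.** For each agent $j$,
$$\mathbb E\sum_{t\le n}a_t(j)\le\frac\sigma k,\qquad\mathbb E\max_{t\le n}\Big(\sum_{s\le t}y_s^0(j)-X_t^0(j)\Big)_+\le\frac\sigma k.$$

**Second step.** The remaining pushes at level $m$ can be large in total. However, they affect only ads too far behind to be selected at that level. To make this precise, let $(J,Z)$ be an independent copy of $(J_1,Z_1)$ and define
$$\Phi_m(x)=\mathbb E\max_{S\in\mathcal F}\Big(x+3^mZ+\frac{\theta_m}2e_J\Big)(S).$$

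**Lemma 4.** In every round of the epoch and for every $m\le M$,
$$\Phi_m(x_t^m)\le\Phi_m\Big(x_{t-1}^m+\sum_jb_jy_t^m(j)e_j\Big)+\sum_ja_t(j).$$

**Third step.** Each level can now be analyzed as an ordinary perturbed leader with unbiased inputs. Level $m$ has regret at most $2\theta_m=O(8^mr\sigma)$ and is used with probability at most $9^{-m}$. The resulting series converges, so no factor of $\log T$ appears.

**Lemma 5.** Fix $S^*\in\mathcal F$. Conditionally on the start of an epoch, its expected regret against $S^*$, over its rounds within the overall horizon, is $O(r\sigma)$.

Summing over epochs gives Theorem 2.

### 6.2 Truthful Mechanisms

**Corollary 1.** Fix $T$, and let the agents' values per click lie in $(0,1)$.

1. Suppose that the click table is revealed after round $T$, solely for computing payments. Then Nested-FTPL admits nonnegative, individually rational payments under which truthful bidding is dominant for every table and seed.
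2. With only bandit feedback, there is an individually rational mechanism with regret $O(r\sqrt{kC_T\log k})$ that is truthful in expectation over a single initial resampling of the bids. This holds even if the agents know both the table and $\omega$.

The proof is in Appendix C. Part 1 extends a conclusion of [6] to adversarial clicks: once the information needed for payments is available, universal truthfulness is compatible with $\sqrt T$ regret.

## 7 Future Work

Two gaps remain between Theorem 2 and the unrestricted minimax rates. We do not know whether universal monotonicity permits removing the factor $\sqrt{\log k}$, or replacing $r$ by $\sqrt r$. Our rule learns from at most one preassigned ad per round, which makes its inputs independent of the bids. Closing either gap appears to require using more of the observed clicks while keeping a bound like Lemma 1.

## Appendix A: Universal Monotonicity

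### A.1 Proof of Theorem 1

Fix the table and seed. Let $\tilde b=b+\delta e_i\in[0,1]^k$ with $\delta\ge0$, and mark the run on $\tilde b$ with tildes. The stopping condition does not involve the bids, so both runs have the same epochs and inputs.

Fix an epoch and a time $t\ge0$ in it, and put
$$d=\max_{s\le t,\ m,\ j}|\tilde X_s^m(j)-X_s^m(j)|.$$
For all $s\le t$ and $m\le M$,
$$\tilde x_s^m=x_s^m+\delta X_s^m(i)e_i+u_s^m,\qquad\|u_s^m\|_\infty\le d,\tag{5}$$
where $u_s^m$ has coordinates $\tilde b_j(\tilde X_s^m(j)-X_s^m(j))$.

Since $X_s^0(i)$ is nondecreasing in $s$, (1) gives $|\tilde g_s(j)-g_s(j)|\le2rd+\delta X_t^0(i)$ for all $j$ and $s\le t$. Lemma 1 and (3) then give $d\le(2rd+\delta X_t^0(i))/(4r)$. Thus, for every $m$,
$$2rd\le\delta X_t^0(i)\le\delta X_t^m(i).\tag{6}$$

Consider round $t+1$. If $L_{t+1}=M+1$, both runs show the same set. Otherwise let $L_{t+1}=m$, and let $z$ and $\tilde z$ be the vectors passed to $\operatorname{Best}$. The perturbations agree, so $\tilde z-z=\tilde x_t^m-x_t^m$.

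Suppose that $S=\operatorname{Best}(z)$ contains $i$ and $\tilde S=\operatorname{Best}(\tilde z)$ does not. By (5) and (6),
$$0\ge\tilde z(S)-\tilde z(\tilde S)\ge z(S)-z(\tilde S)+\delta X_t^m(i)-2rd\ge z(S)-z(\tilde S)\ge0.$$
Both sets therefore maximize both $z$ and $\tilde z$. By the tie-breaking rule, each precedes the other in the order on $\mathcal F$, a contradiction. ∎

### A.2 Technical Lemmas

**Proof of Lemma 1.** Update (2) projects onto a subinterval of $[X_t^{m+1}-2\varepsilon_m,X_t^{m+1}]$. This subinterval is $\{X_t^{m+1}\}$ when $g_t\ge2\theta_m$. That proves part 2 and the bounds on $X_t^{m+1}-X_t^m$, which also hold at $t=0$.

Level $M$ is nondecreasing in time. If level $m+1$ is nondecreasing, then
$$X_t^m\ge\min\{X_{t-1}^m+y_t^m,\ X_t^{m+1}\}\ge\min\{X_{t-1}^m,\ X_{t-1}^{m+1}\}=X_{t-1}^m.\tag{7}$$
Downward induction on $m$ completes part 1.

For part 3, let $\gamma=\max_{s\le t}|\tilde g_s-g_s|$ and $\kappa_m=\sum_{l=m}^{M-1}2\varepsilon_l/\theta_l$. We prove $|\tilde X_s^m-X_s^m|\le\kappa_m\gamma$ by induction on $s\le t$ and, for each $s$, by downward induction on $m$. The claim holds if $s=0$ or $m=M$. Otherwise, as $\psi$ is $1$-Lipschitz, the three arguments of (2) change by at most
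$$\kappa_{m+1}\gamma+\frac{2\varepsilon_m}{\theta_m}\gamma,\qquad\kappa_m\gamma,\qquad\kappa_{m+1}\gamma.$$
Each is at most $\kappa_m\gamma$, and hence so is the change in the median. ∎

**Proof of Lemma 2.** The click $c_t(j)$ enters an input only if $J_t=j$ and $L_t=m+1$ for some $m\le M$. It then enters only $y_t^m(j)$. If $m=M$, agent $j$ is shown. If $m<M$ and $g_t(j)\ge2\theta_m$, the input is irrelevant by Lemma 1.

In the remaining case, $m<M$ and $g_t(j)<2\theta_m$. The vector passed to $\operatorname{Best}$ is $x_{t-1}^0+u+4\theta_me_j$, where, coordinatewise,
$$0\le u\le2\sum_{l\le m}\varepsilon_l+3^{m+1}\sigma\le3\varepsilon_m.$$
Let $v=\max_Sx_{t-1}^0(S)$. Some feasible set containing $j$ has weight at least $v-g_t(j)+4\theta_m>v+2\theta_m$. Every feasible set without $j$ has weight at most $v+3r\varepsilon_m\le v+\theta_m$. So $j$ is shown. ∎

## Appendix B: Regret of Algorithm 1

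### B.1 Proof of Theorem 2

Let $G_i$ and $\sigma_i=2^i\sigma_0$ be the parameters of epoch $i\ge0$. Apply Lemma 5 to a set $S^*$ attaining the maximum in $R_T$. This gives
$$R_T\le O(r)\sum_{i\ge0}\sigma_i\,\mathbb P(\text{epoch }i\text{ starts by round }T).$$

Let $i_0$ be the first index with $G_{i_0}\ge2C_T$. Take $i\ge i_0$ and condition on the start of epoch $i$. For each $j$, sum $w_My_t^M(j)$ over all rounds remaining in the horizon. The summands are independent and lie in $[0,1]$, and the mean of the sum is at most $w_MG_i/2$. By Chernoff's bound, a union bound and (4), the epoch ends within the horizon with probability at most
$$k\,e^{-w_MG_i/6}\le k(2k)^{-11/6}\le\tfrac14.$$
Thus epoch $i_0+s$ starts by round $T$ with probability at most $4^{-s}$, and the sum above is at most $3\sigma_{i_0}$.

We have $G_{i_0}\le\max\{10^4k\Lambda,8C_T\}$. If $C_T\ge k\Lambda$, then $\sigma_{i_0}=O(\sqrt{kC_T\Lambda})$, as required. If $C_T<k\Lambda$, then directly $R_T\le rC_T\le r\sqrt{kC_T\Lambda}$. ∎

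### B.2 Technical Lemmas for Theorem 2

Write $\Delta_t^m(j)=X_t^m(j)-X_{t-1}^m(j)$. By the definition of $a_t^m(j)$,
$$\Delta_t^m(j)\le y_t^m(j)+a_t^m(j)\qquad\text{if }m=M\text{ or }g_t(j)\le\theta_m.\tag{8}$$

**Proof of Lemma 3.** We omit $j$. For $m<M$, put
$$\xi_t^m=y_t^m-y_t^{m+1},\qquad\lambda_m=10\cdot3^m\beta,\qquad v_t^m=\mathbb E(\xi_t^m)^2/\lambda_m^2.$$
Each $\xi_t^m$ has mean zero and is independent of earlier rounds. Its second moment is at most $c_t(1/w_m+1/w_{m+1})=90\cdot9^mkc_t$. Using (4), $\beta^2=kG/\Lambda$ and $Q_n\le2G$, we get
$$|\xi_t^m|\le\frac{\lambda_m}3,\qquad\sum_{t\le n}v_t^m\le2\Lambda,\qquad\frac{\varepsilon_m}{\lambda_m}=12\Lambda\Big(\frac43\Big)^m\ge(12+4m)\Lambda.\tag{9}$$

*First inequality.* Fix $m<M$, and let $D_t=X_t^m-X_t^{m+1}+\varepsilon_m$. Then $D_0=0$ and $|D_t|\le\varepsilon_m$. Put $K_m=\sinh(\varepsilon_m/\lambda_m)/\lambda_m$ and
$$h(z)=\begin{cases}1,&z\ge0,\\ \cosh(z/\lambda_m),&-\varepsilon_m\le z\le0,\\ \cosh(\varepsilon_m/\lambda_m)-K_m(z+\varepsilon_m),&z\le-\varepsilon_m.\end{cases}$$
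This function is continuously differentiable, nonincreasing and $K_m$-Lipschitz. We claim that
$$h(D_t)+K_ma_t^m\le h(D_{t-1}+\xi_t^m)+K_ma_t^{m+1}.\tag{10}$$

If $g_t\ge2\theta_m$, then $D_t=\varepsilon_m$ and $a_t^m=0$. The left side is then $1=\min h$, and (10) holds.

Otherwise $g_t\le\theta_{m+1}$, so (8) applies at level $m+1$. The value of $D_t$ before projection is
$$z=D_{t-1}+y_t^m-\Delta_t^{m+1}\ge D_{t-1}+\xi_t^m-a_t^{m+1}.$$
Hence $h(z)$ is at most the right side of (10). If $a_t^m>0$, then $D_t=-\varepsilon_m=z+a_t^m$, and the left side equals $h(z)$. If $a_t^m=0$, then $D_t\ge\min\{z,\varepsilon_m\}$ gives $h(D_t)\le h(z)$. This proves (10).

The function $h$ satisfies $|h'|\le h/\lambda_m$ and, almost everywhere, $h''\le h/\lambda_m^2$. For $|\xi|\le\lambda_m/3$, Taylor's formula therefore gives
$$h(z+\xi)\le h(z)+h'(z)\xi+h(z)\xi^2/\lambda_m^2.$$
Taking expectations in (10),
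$$\mathbb Eh(D_t)+K_m\mathbb Ea_t^m\le(1+v_t^m)\,\mathbb Eh(D_{t-1})+K_m\mathbb Ea_t^{m+1}.$$
Divide by $\prod_{s\le t}(1+v_s^m)\in[1,e^{2\Lambda}]$ and sum over $t\le n$. With $P_m=\mathbb E\sum_{t\le n}a_t^m$, we obtain
$$P_m\le e^{2\Lambda}\big(K_m^{-1}+P_{m+1}\big),\qquad P_M=0.$$
By (9), $K_l^{-1}\le3\lambda_le^{-(12+4l)\Lambda}$. Unrolling the recursion and using $e^{-2\Lambda}\le1/16$,
$$\sum_mP_m\le\sum_{l<M}(l+1)\frac{e^{2\Lambda(l+1)}}{K_l}\le30\beta e^{-10\Lambda}\sum_{l\ge0}(l+1)\Big(\frac3{16}\Big)^l\le\frac\sigma k.$$

*Second inequality.* Define
$$N_t^m=\sum_{s\le t}\xi_s^m,\qquad Y_t^m=X_0^m+\sum_{s\le t}y_s^m,\qquad d_m=\sum_{l=m}^{M-1}\Big(\max_{s\le n}N_s^l-\varepsilon_l\Big)_+.$$
We claim that $X_t^m\ge Y_t^m-d_m$ for $t\le n$. This holds if $t=0$ or $m=M$. Moreover,
$$Y_t^{m+1}-d_{m+1}=Y_t^m-(N_t^m-\varepsilon_m)-d_{m+1}\ge Y_t^m-d_m.$$
The first inequality in (7) now proves the claim, by induction on $t$ and downward induction on $m$.

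By (9) and the bound $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{N_n^l/\lambda_l}\le e^{2\Lambda}$. Doob's inequality gives $\mathbb P(\max_{s\le n}N_s^l\ge z)\le e^{2\Lambda-z/\lambda_l}$. Integrating over $z\ge\varepsilon_l$ and summing over $l$,
$$\mathbb Ed_0\le\sum_{l\ge0}10\cdot3^l\beta\,e^{-(10+4l)\Lambda}\le\frac\sigma k.$$
Since $X_0^0=0$, this is the second inequality. ∎

**Proof of Lemma 4.** For each agent $j$, let $\mu_j$ be the least $\mu\ge m$ such that $\mu=M$ or $g_t(j)\le\theta_\mu$. Call $j$ *near* if $\mu_j=m$, and *far* otherwise.

For a near agent, (8) gives $\Delta_t^m(j)\le y_t^m(j)+a_t(j)$. For a far agent, $g_t(j)>\theta_{\mu_j-1}$. By Lemma 1, (8), (3) and (4), such an agent satisfies
$$\Delta_t^m(j)\le\Delta_t^{\mu_j}(j)+2\sum_{l<\mu_j}\varepsilon_l\le3^{\mu_j}\beta+a_t(j)+\frac83\varepsilon_{\mu_j-1}\le3\varepsilon_{\mu_j-1}+a_t(j).$$

Obtain $\hat x$ from $x_{t-1}^m$ by adding $b_jy_t^m(j)$ to each near coordinate and $3\varepsilon_{\mu_j-1}$ to each far coordinate. The function $\Phi_m$ is nondecreasing and $1$-Lipschitz in each coordinate, so
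$$\Phi_m(x_t^m)\le\Phi_m(\hat x)+\sum_ja_t(j).$$

Fix any $(J,Z)$, and put $z=\hat x+3^mZ+\frac{\theta_m}2e_J$ and $v=\max_Sx_{t-1}^0(S)$. Since $z\ge x_{t-1}^0$, we have $\max_Sz(S)\ge v$.

Suppose that $S\in\mathcal F$ contains a far agent, and let $\nu=\max_{j\in S}\mu_j-1\ge m$. Some member of $S$ has gap greater than $\theta_\nu$, so $x_{t-1}^0(S)<v-\theta_\nu$. On $S$, each coordinate of $\hat x+3^mZ$ exceeds the corresponding coordinate of $x_{t-1}^0$ by at most
$$2\sum_{l<m}\varepsilon_l+3\varepsilon_\nu+3^m\sigma\le4\varepsilon_\nu.$$
For near agents, this uses $y_t^m(j)\le3^m\beta\le3\varepsilon_\nu$. Consequently,
$$z(S)<v-\theta_\nu+4r\varepsilon_\nu+\theta_m/2\le v.$$

Thus no maximizer contains a far agent, for any $(J,Z)$. Lowering the far coordinates of $\hat x$ to their values in $x_{t-1}^m$ therefore leaves $\Phi_m(\hat x)$ unchanged. The lowered vector is at most $x_{t-1}^m+\sum_jb_jy_t^m(j)e_j$, which completes the proof. ∎

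**Proof of Lemma 5.** Let $\zeta$ be the number of rounds of the epoch within the overall horizon, and let $\tau=\min\{\zeta,n\}$. Both are bounded stopping times. We first treat the rounds $t\le\tau$, in which $S^*$ earns
$$V=\sum_{j\in S^*}b_jQ_\tau(j)\le2rG.$$

*Smoothness.* Let
$$p_j^m(x)=\mathbb P\Big(j\in\operatorname{Best}\big(x+3^mZ+\tfrac{\theta_m}2e_J\big)\Big),\qquad\bar F(z)=\mathbb P(Z_j>z).$$
Given $J$ and the other coordinates of $Z$, agent $j$ is selected when $x_j+3^mZ_j$ exceeds a threshold $U\in[-\infty,\infty)$, and is not selected below it. The threshold depends on neither $x_j$ nor $Z_j$. Hence
$$\partial_j\Phi_m(x)=p_j^m(x)=\mathbb E\,\bar F\big(3^{-m}(U-x_j)\big).$$

Since $e^{-\sigma/\beta}=1/(2k)$, the density of $Z_j$ on $[0,\sigma]$ equals $(\bar F+\frac1{2k-1})/\beta$. It follows that $\ln(\bar F+1/k)$ is $(1/\beta)$-Lipschitz on $\mathbb R$. Using (4) and $e^u\le1+2u$ on $[0,1]$, we get, for $0\le z\le1/w_m$,
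$$p_j^m(x+ze_j)\le(1+\eta_m)p_j^m(x)+\frac{\eta_m}k,\qquad\eta_m:=\frac2{3^m\beta w_m}=\frac{18\cdot3^m\sigma}G.\tag{11}$$

*Regret of one level.* The vector $(y_t^m(j))_j$ equals $c_t(j)e_j/w_m$ with probability $w_m$ for each $j$, and is zero otherwise. Write $\mathbb E_{t-1}$ for expectation given the earlier rounds. Lemma 4 and (11) imply
$$\begin{aligned}\mathbb E_{t-1}\Big[\Phi_m(x_t^m)-\Phi_m(x_{t-1}^m)-\sum_ja_t(j)\Big]&\le\sum_jw_m\int_0^{b_jc_t(j)/w_m}p_j^m(x_{t-1}^m+ze_j)\,dz\\&\le\sum_jb_jc_t(j)\Big((1+\eta_m)p_j^m(x_{t-1}^m)+\frac{\eta_m}k\Big).\end{aligned}$$
Let $W_m=\sum_{t\le\tau}\sum_jb_jc_t(j)p_j^m(x_{t-1}^m)$. The event $\{t\le\tau\}$ is determined by the earlier rounds. Summing and applying Lemma 3 therefore gives
$$\mathbb E\Phi_m(x_\tau^m)-\Phi_m(x_0^m)\le(1+\eta_m)\mathbb EW_m+2\eta_mG+\sigma.$$

At the start, $\Phi_m(x_0^m)\le r(\varepsilon_m/3+3^m\sigma)+\theta_m/2\le\theta_m$. At the end, $\Phi_m(x_\tau^m)\ge x_\tau^0(S^*)$. Optional stopping gives $\mathbb E\sum_{t\le\tau}y_t^0(j)=\mathbb EQ_\tau(j)$, so Lemma 3 yields $\mathbb E\Phi_m(x_\tau^m)\ge\mathbb EV-\sigma$. Combining these bounds,
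$$\mathbb EV\le(1+\eta_m)\mathbb EW_m+2\eta_mG+\theta_m+2\sigma.$$
Since $1/(1+\eta_m)\ge1-\eta_m$ and $0\le V\le2rG$,
$$\mathbb EV-\mathbb EW_m\le4r\eta_mG+\theta_m+2\sigma\le2\theta_m.$$

*Combining the levels.* The level $L_t$ is independent of the earlier rounds and of $(J_t,Z_t)$. The algorithm's expected welfare up to $\tau$ is therefore at least $\sum_{m\le M}\mathbb P(L_1=m)\,\mathbb EW_m$. Its expected regret in these rounds is at most
$$\sum_{m\le M}9^{-m}\cdot2\theta_m+9^{-(M+1)}\cdot2rG\le18\theta_0+2r\sigma=O(r\sigma).$$

*Rounds after $n$.* Let $H=\max_jQ_\zeta(j)$. The regret in rounds $\tau<t\le\zeta$ is at most $rH\,\mathbf 1\{H>2G\}$.

Fix $z\ge2G$. Let $t$ be the first round in which some agent $j$ has $Q_t(j)>z$. If there is no such round, then $H\le z$. Otherwise $t$ and $j$ are deterministic, and $H>z$ requires $\sum_{s<t}y_s^M(j)<G$. This sum has mean at least $z-1\ge3z/4\ge3G/2$, and its terms are independent and lie in $[0,1/w_M]$. Chernoff's bound gives $\mathbb P(H>z)\le e^{-w_Mz/24}$. By (4),
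$$\mathbb E\big[H\,\mathbf 1\{H>2G\}\big]\le2Ge^{-w_MG/12}+\frac{24}{w_M}\le\frac{48}{w_M}\le432\beta.$$
These rounds therefore also contribute $O(r\sigma)$. ∎

## Appendix C: Proof of Corollary 1

Fix the table and $\omega$. By Theorem 1, $A_i(b)$ is nondecreasing in $b_i$. By the characterization in [2, 14], the payments
$$b_iA_i(b)-\int_0^{b_i}A_i(z,b_{-i})\,dz$$
make truthful bidding dominant. They lie in $[0,b_iA_i(b)]$ and are determined by the bids, the table and $\omega$. This proves part 1.

For part 2, we use the following result of Babaioff, Kleinberg and Slivkins [6, Section 4]. Take any monotone allocation rule for $k$ single-parameter agents and any $\mu\in(0,1)$. There is a mechanism that calls the rule once, on randomly resampled bids, and computes payments from the resampling and the outcome of that call. It is truthful in expectation over the resampling, and individually rational for every realization. Its allocation equals that of the original rule with probability at least $1-k\mu$.

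This transformation does not depend on the rule. By Theorem 1, its guarantees therefore hold for each fixed table and seed. Take $\mu=1/(kT)$. Welfare is nonnegative, so the mechanism earns at least a fraction $1-1/T$ of the expected welfare of Nested-FTPL. The benchmark is at most $rC_T$, so the mechanism's regret is at most
$$(R_T)_++rC_T/T\le(R_T)_++r\sqrt{C_T}.$$
Theorem 2 completes the proof. ∎
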